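# A SHORT PROOF THAT RECURRENT NEURAL NETWORKS ARE UNIVERSAL FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent neural network (RNN) and an optimal filter both compress a growing record of observations into a state that is updated recursively. The paper *Recurrent Neural Networks are Universal Filters* makes this precise. If a finite dimensional filter contracts and its statistics are uniformly square integrable, then for every $\epsilon>0$ some RNN with bounded activation achieves

$$\limsup_{k\to\infty}\big\|\hat x_{k|k}-\mathbb E[x_k|Y_k]\big\|<\epsilon .$$

We give a short proof of this theorem with no added hypothesis. We approximate the projections of the filter maps onto a fixed ball, using networks whose outputs never leave a slightly larger ball. One triangle inequality then controls the error. If the observations are tight, and either their noise is nondegenerate or the update map is continuous, every continuous, bounded, non-constant activation works. This covers the Kalman filter. In general we adapt the activation to the filter, and an example shows that it cannot be prescribed arbitrarily.

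## 1 INTRODUCTION

Feedforward networks approximate continuous functions on compact sets. An RNN that imitates a filter faces two further difficulties: its inputs are unbounded, and its errors are fed back indefinitely. We study both for the system

$$x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\qquad y_k=h(x_k)+v_k. \tag{1}$$

Here $x_k\in\mathbb R^n$ is the state and $y_k\in\mathbb R^m$ is the observation. The initial state and the noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ are all independent. The target is $\mathbb E[x_k|Y_k]$, where $Y_k=\{y_1,\dots,y_k\}$.

Lo (1994) approximated this target over a finite horizon. The paper named above, cited as [RUF], treats the infinite horizon for the Kalman filter (its Theorem 3) and for general finite dimensional filters (its Theorem 4). Its proof estimates the tails of the network's own state outside a compact set. That set depends on the network, which is in turn fitted on the set. To handle this, [RUF] appeals to approximation with uniformly bounded Lipschitz constants (Anil et al. (2019)).

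The closest later work is Chen et al. (2023). As we recall it, that paper builds truncation operators into the RNN, and assumes uniformly integrable inputs and Lipschitz dependence on them. Bishop (2022) and Bishop & Bonilla (2023) allow a weaker, averaged form of contraction, but assume stationary inputs. Their proofs use a telescoping sum, an existence theorem for stationary solutions, and Lipschitz-preserving approximation.

Our proof owes three ideas to earlier work. Truncation is used for this problem by Chen et al. (2023), and capping outputs is a familiar device for ReLU networks. The perturbation estimate for a contraction is standard; it appears in [RUF] and, for bounded inputs, in Grigoryeva & Ortega (2018). Lemma 2 adapts the digit interleaving in Lemma 1 of Schmidt-Hieber (2021), in the spirit of the specially built activations of Maiorov & Pinkus (1999).

The **contributions** of this note are as follows.

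- We confine the network's state to a ball chosen in advance, by applying the classical approximation theorem twice (Lemma 1). The proof then needs no tail estimate or Lipschitz constant for any network, no stationarity, and no extra operator in the architecture.
- We obtain Theorem 3 of [RUF] for every continuous, bounded, non-constant activation, without its observability and controllability assumption (Corollary 1).
- We obtain Theorem 4 of [RUF] exactly as stated (Theorem 3). That theorem places no bound on the observations and asserts that a suitable activation exists. We show that it would be false with the activation fixed to be $\tanh$.

## 2 PRELIMINARY: FINITE DIMENSIONAL FILTERS

All maps are Borel. We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. In any Euclidean space, $B_r$ is the closed ball of radius $r$ about the origin, and $\pi_r$ is the nearest-point projection onto it. We will use the elementary facts

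$$|\pi_r z-\pi_r z'|\le|z-z'|,\qquad |z-\pi_r z|\le |z|\,\mathbb 1_{|z|>r}. \tag{2}$$

**Definition 1** (Finite Dimensional Filter). *A finite dimensional filter for (1) consists of statistics $S_{k|k-1},S_{k|k}\in\mathbb R^d$ of $Y_{k-1}$ and $Y_k$, respectively, which determine the corresponding conditional laws of $x_k$ and satisfy*

$$S_{k|k-1}=\Phi(S_{k-1|k-1}),\qquad S_{k|k}=\Psi(S_{k|k-1},y_k),\qquad \mathbb E[x_k|Y_k]=\Gamma(S_{k|k}). \tag{3}$$

The following two assumptions are the hypotheses of Theorem 4 of [RUF].

**Assumption 1.** *For each $\delta>0$ there is a compact set $K$ with $\|S\,\mathbb 1_{S\notin K}\|<\delta$ whenever $S$ is one of the $S_{k|k-1}$ or $S_{k|k}$. Equivalently, the variables $|S|^2$ are uniformly integrable.*

**Assumption 2.** *The maps $\Phi$, $\Psi(\cdot,y)$ and $\Gamma$ are Lipschitz on $\mathbb R^d$, with constants $C_\Phi,C_\Psi,C_\Gamma$ independent of $y$, and $\rho:=C_\Psi C_\Phi<1$.*

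The maps may be given only on a closed convex set of statistics, such as means paired with positive semidefinite covariances. In that case we extend them by projecting onto that set first, which preserves the constants.

## 3 ARCHITECTURE OF THE RNN BASED FILTER

A *network* with activation $\sigma:\mathbb R\to\mathbb R$ and $\ell\ge1$ hidden layers is a map $A_\ell\circ\sigma\circ\cdots\circ A_1\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. As in [RUF], an *RNN based filter* uses a prediction network, an update network and an estimation network:

$$\tilde S_{k|k-1}=\tilde\Phi(\tilde S_{k-1|k-1}),\qquad \tilde S_{k|k}=\tilde\Psi(\tilde S_{k|k-1},y_k),\qquad \hat x_{k|k}=\tilde\Gamma(\tilde S_{k|k}). \tag{4}$$

The three networks we construct share one activation and have two hidden layers each. The initial vector $\tilde S_{0|0}\in\mathbb R^d$ is arbitrary.

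## 4 A CONFINED RNN BASED FILTER IS UNIVERSAL

We answer two questions in turn.

1. When does an ordinary activation keep the error small over an infinite horizon?
2. What holds under Assumptions 1 and 2 alone?

### 4.1 ORDINARY ACTIVATIONS SUFFICE FOR TIGHT OBSERVATIONS AND THE KALMAN FILTER

We quote only one result about networks.

**Theorem 1** (Theorem 2 in Hornik (1991), applied coordinatewise). *Let $\sigma$ be continuous, bounded and non-constant. Every continuous map from a compact set $K\subset\mathbb R^q$ to $\mathbb R^p$ is a uniform limit on $K$ of networks with one hidden layer and activation $\sigma$.*

Applying it twice gives control outside $K$ as well.

**Lemma 1.** *Let $\sigma$ and $K$ be as in Theorem 1, let $F:K\to\mathbb R^p$ be continuous, and let $r>0$ and $0<\delta\le1$. Some network $N$ with two hidden layers satisfies*

$$|N-\pi_rF|\le\delta\ \text{ on }K,\qquad N(\mathbb R^q)\subset B_{r+1}.$$

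*Proof.* Choose $N_1$ within $\delta/2$ of $F$ on $K$. Since $\sigma$ is bounded, the entire range of $N_1$ lies in a compact ball. Choose $N_2$ within $\delta/2$ of $\pi_r$ on that ball. Then $N=N_2\circ N_1$ is within $\delta/2$ of $\pi_rN_1$ on all of $\mathbb R^q$. Both claims follow, since $\pi_r$ is 1-Lipschitz with values in $B_r$. $\square$

The next assumption is used only in this subsection.

**Assumption 3.** *For each $\eta>0$ there is a compact set $L\subset\mathbb R^m$ such that $\sup_k\mathbb P(y_k\notin L)\le\eta$ and the restriction of $\Psi$ to $\mathbb R^d\times L$ is continuous.*

If $\Psi$ is continuous, this says only that the observations are tight. If $R$ is invertible, tightness suffices even when $\Psi$ is merely Borel in $y$ (Appendix A.2).

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\sigma$ be continuous, bounded and non-constant. For every $\epsilon>0$ there is an RNN based filter with activation $\sigma$ such that*

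$$\limsup_{k\to\infty}\|S_{k|k}-\tilde S_{k|k}\|<\epsilon,\qquad \limsup_{k\to\infty}\big\|\hat x_{k|k}-\mathbb E[x_k|Y_k]\big\|<\epsilon. \tag{5}$$

*Proof.* Fix $0<\delta\le1$. At each time $k\ge2$, the recursions (3) and (4) have three stages, which we treat together. Let $F$ be the true map of a stage, namely $\Phi$, $\Psi(\cdot,y_k)$ or $\Gamma$, and let $C_F$ be its Lipschitz constant. Let $\tilde F$ be its counterpart in (4). Write $Z$ and $\tilde Z$ for the statistics entering that stage in (3) and (4).

**Step 1: the ball.** By Assumption 1 and the bound $|\Gamma(s)|\le|\Gamma(0)|+C_\Gamma|s|$, the variables $|F(Z)|^2$ are uniformly integrable. By (2), there is a single radius $r$ such that, at all stages and times,

$$\|F(Z)-\pi_rF(Z)\|\le\delta. \tag{6}$$

**Step 2: the networks.** Take $L$ from Assumption 3 with $\sqrt\eta=\delta/(2r+1)$. Apply Lemma 1 to $\Phi$ and $\Gamma$ on $B_{r+1}$, and to $\Psi$ on $B_{r+1}\times L$. Each $\tilde Z$ is the output of one of these networks, so it lies in $B_{r+1}$. Hence $|\pi_rF(\tilde Z)-\tilde F(\tilde Z)|$ is at most $\delta$ when $y_k\in L$, and it is always at most $2r+1$. Therefore

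$$\|\pi_rF(\tilde Z)-\tilde F(\tilde Z)\|\le2\delta. \tag{7}$$

**Step 3: the error.** By (6), (2) and (7),

$$
\begin{aligned}
\|F(Z)-\tilde F(\tilde Z)\|
&\le\|F(Z)-\pi_rF(Z)\|+\|\pi_rF(Z)-\pi_rF(\tilde Z)\|+\|\pi_rF(\tilde Z)-\tilde F(\tilde Z)\|\\
&\le C_F\|Z-\tilde Z\|+3\delta .
\end{aligned} \tag{8}
$$

Put $e_k=\|S_{k|k}-\tilde S_{k|k}\|$. It is finite because $S_{k|k}$ is square integrable and $\tilde S_{k|k}$ is bounded. Applying (8) to the three stages gives

$$e_k\le\rho\,e_{k-1}+3(1+C_\Psi)\delta,\qquad \big\|\hat x_{k|k}-\mathbb E[x_k|Y_k]\big\|\le C_\Gamma e_k+3\delta .$$

Thus $\limsup_k e_k\le3(1+C_\Psi)\delta/(1-\rho)$, and (5) holds for small $\delta$. $\square$

Now consider the linear case $x_k=Ax_{k-1}+Gw_{k-1}$, $y_k=Hx_k+v_k$, with $x_0$ Gaussian. The statistics of the Kalman filter are the pairs $(\mu,\operatorname{vec}P)$, where $\mu$ and $P$ are the conditional mean and covariance of $x_k$ given $Y_{k-1}$ or $Y_k$.

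**Corollary 1** (Theorem 3 of [RUF], strengthened). *Suppose that $\limsup_k\|x_k\|<\infty$ and that the Kalman filter satisfies Assumption 2. Then the conclusion of Theorem 2 holds for every continuous, bounded, non-constant $\sigma$.*

*Proof.* The $x_k$ are Gaussian and bounded in $L^2$, hence bounded in $L^4$. By Jensen's inequality, so are the conditional means. Each $P$ is deterministic, with $|\operatorname{vec}P|\le\operatorname{tr}P\le\|x_k\|^2$. The statistics are therefore bounded in $L^4$, which gives Assumption 1.

The $y_k$ are bounded in $L^2$, hence tight. The Kalman update is affine in $y$ and uniformly Lipschitz in the statistic, hence continuous. This gives Assumption 3. $\square$

### 4.2 THE GENERAL THEOREM FOLLOWS FROM THE SAME INEQUALITY

Assumption 3 entered only in Step 2. It cannot simply be deleted from Theorem 2, as Appendix A.3 shows for $\sigma=\tanh$. Theorem 4 of [RUF], however, asks for *some* bounded non-constant activation. With this freedom, Step 2 can be carried out with no error at all.

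**Lemma 2.** *Given bounded Borel functions $F_1,\dots,F_p:\mathbb R^q\to\mathbb R$, there is a bounded, non-constant Borel activation for which each $F_l$ is exactly a network with two hidden layers.*

*Proof.* See Appendix A.1. $\square$

**Theorem 3** (Theorem 4 of [RUF]). *Let Assumptions 1 and 2 hold. For every $\epsilon>0$ there is an RNN based filter with bounded, non-constant activation that satisfies (5).*

*Proof.* Choose $r$ as in Step 1. Apply Lemma 2 to all coordinates of $\pi_r\Phi$, $\pi_r\Psi$ and $\pi_r\Gamma$, viewed as functions of $(s,y)\in\mathbb R^{d+m}$. Fixing $y=0$ in the first and third gives networks $\tilde\Phi=\pi_r\Phi$, $\tilde\Psi=\pi_r\Psi$ and $\tilde\Gamma=\pi_r\Gamma$. The left side of (7) is zero, and Step 3 applies unchanged. $\square$

## 5 CONCLUSION

The universal filtering theorem reduces to inequality (8). Projection onto a large ball barely changes the true statistics and does not weaken the contraction. It also fixes, before any network is chosen, the region where the networks must be accurate. Ordinary activations suffice under Assumption 3. The discontinuous activation of Lemma 2 settles the general statement, but serves only as an existence result. Bounding the network size in Theorem 2 in terms of the tails of the statistics and observations is a natural next question.

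## REFERENCES

[RUF] *Recurrent Neural Networks are Universal Filters.* Manuscript.

C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

A. N. Bishop. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018, 2022.

A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, PMLR 206:6956–6967, 2023.

X. Chen, Y. Tao, W. Xu and S. S.-T. Yau. Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems*, 2023.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108:495–508, 2018.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

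J. T.-H. Lo. Synthetic approach to optimal filtering. *IEEE Transactions on Neural Networks*, 5:803–811, 1994.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks*, 137:119–126, 2021. arXiv:2007.15884.

## A APPENDIX

### A.1 PROOF OF LEMMA 2

Enumerate the positive rationals as $a_1,a_2,\dots$, and set

$$c(t)=\operatorname{sgn}(t)\sum_{j\ge1}10^{-qj}\,\mathbb 1_{|t|>a_j},\qquad \kappa(z)=\sum_{i=1}^q10^{-i}c(z_i)\in(-1,1).$$

The coefficient of $10^{-(qj+i)}$ in $\kappa(z)$ is $\operatorname{sgn}(z_i)\mathbb 1_{|z_i|>a_j}\in\{-1,0,1\}$, and these coefficients determine $z$. In two such expansions, the first differing coefficient outweighs all later ones, since $2\sum_{j\ge1}10^{-j}<1$. So $\kappa$ is injective.

Define an even function $u$ by

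$$u\big(\pm(2l+\kappa(z))\big)=F_l(z)\qquad(1\le l\le p,\ z\in\mathbb R^q),$$

and $u=0$ elsewhere. It is bounded. It is Borel because an injective Borel map between Euclidean spaces sends Borel sets to Borel sets (Kechris (1995), Corollary 15.2).

Let $\sigma=c+u$. Its odd part is $c\ne0$, so it is non-constant. Each of

$$c(t)=\tfrac12\big(\sigma(t)-\sigma(-t)\big),\qquad u(t)=\tfrac12\big(\sigma(t)+\sigma(-t)\big)$$

is computed by two units in one layer. Hence $F_l(z)=u\big(2l+\sum_i10^{-i}c(z_i)\big)$ is a network with two hidden layers. $\square$

### A.2 TIGHTNESS GIVES ASSUMPTION 3 WHEN $R$ IS INVERTIBLE

This subsection and the next explain the scope of Assumption 3. Neither is used in the proofs above.

Let Assumption 2 hold, let the $y_k$ be tight, and let $R$ be invertible. Since $v_k$ is independent of $x_k$, every $y_k$ has a density bounded by the maximum $M$ of the $\mathcal N(0,R)$ density. Choose a closed ball $D$ with $\sup_k\mathbb P(y_k\notin D)\le\eta/2$.

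Apply Lusin's theorem to the countably many functions $\Psi(s,\cdot)$, $s\in\mathbb Q^d$, with exceptional sets of total Lebesgue measure at most $\eta/(2M)$. This gives a compact $L\subset D$ on which all of them restrict to continuous functions, and $\sup_k\mathbb P(y_k\notin L)\le\eta$. The uniform Lipschitz bound in $s$ then makes $\Psi$ continuous on $\mathbb R^d\times L$. $\square$

### A.3 AN EXAMPLE IN WHICH $\tanh$ FAILS

Let $x_0=\pm1$ with equal probabilities, $x_k=2x_{k-1}$, and $y_k=x_k^2+v_k=4^k+v_k$, with $R=1$. Given the observations, $x_k$ is uniform on $\{\pm2^k\}$. So

$$S_{k|k-1}=(2^{-k},0),\qquad S_{k|k}=(2^{-k},\sin y_k),\qquad S_{0|0}=(1,0)$$

are sufficient statistics. They are not minimal, which [RUF] allows. They are bounded and obey (3) with $\Phi(s)=(s_1/2,0)$, $\Psi(s,y)=(s_1,\sin y)$ and $\Gamma=0$. Assumptions 1 and 2 hold with $\rho=1/2$.

Take any RNN based filter with activation $\tanh$, of any width and depth. Each first-layer unit of $\tilde\Psi$ either ignores $y$ or saturates as $y\to\infty$, and the later layers are Lipschitz. Hence $\tilde\Psi(s,y)$ tends to a limit $\Psi_\infty(s)$, uniformly over the bounded range of $\tilde\Phi$. Since $y_k\to\infty$ in probability and $\tilde\Psi$ is bounded,

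$$\|\tilde S_{k|k}-\Psi_\infty(\tilde S_{k|k-1})\|\to0.$$

The variable $\Psi_\infty(\tilde S_{k|k-1})$ is independent of $v_k$. Therefore

$$\liminf_{k\to\infty}\|S_{k|k}-\tilde S_{k|k}\|^2\ge\inf_t\operatorname{Var}\sin(t+v_1)=\inf_t\tfrac12(1-e^{-1})(1+e^{-1}\cos2t)=\tfrac12(1-e^{-1})^2.$$

So no RNN based filter with activation $\tanh$ satisfies the first bound in (5) for $\epsilon=0.4$. $\square$
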